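# Comparison Theorems for Nonstationary Gauss–Seidel Iterations on M-matrices in Hessenberg Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an invertible lower Hessenberg M-matrix, Gemignani and Poloni proved that no fixed ordering of the Gauss–Seidel method converges faster than the backward one (AGS). We compare $k$ AGS sweeps with schedules that relax single rows in an arbitrary order, each at most $k$ times. AGS remains optimal for all invertible M-matrices with a given lower Hessenberg pattern if and only if no cycle of the pattern meets three disjoint cycles. This covers lower bandwidth at most two. For lower bandwidth three, a schedule can improve the asymptotic convergence rate by an arbitrarily large factor, although the factor is $O(b\log n)$ for order $n$ and lower bandwidth $b$. If the schedule consists of $k$ complete sweeps, each with its own ordering, the factor is always less than $e$, but it can exceed $1$.

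## 1 Introduction

M-matrices in Hessenberg form describe processes that can move in one of two directions only a step at a time, such as queues with batch arrivals or batch services. Relaxation methods are a common choice for the associated linear systems, and their speed depends on the order in which the equations are treated.

For fixed orders there are exact comparison results. Varga [8] proved that consistent orderings are optimal for the Gauss–Seidel method when the Jacobi matrix is symmetric, nonnegative and 2-cyclic. Gemignani and Poloni [4] showed that, for an invertible lower Hessenberg M-matrix, the backward or anti-Gauss–Seidel method (AGS) is the best regular splitting that can be solved by substitution.

Many methods, however, change the order as they proceed. Oswald and Zhou [5] bound the error of randomly reordered sweeps for semidefinite matrices, and Frommer and Szyld [3] analyze randomized and greedy relaxation for H-matrices. For positive definite matrices, it is classical that a symmetric Gauss–Seidel step is asymptotically no better than two ordinary sweeps [10]; see also [9]. These results do not say whether AGS remains optimal for nonsymmetric Hessenberg matrices once the order may vary.

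To state the question, scale the rows of $A\in\mathbb R^{n\times n}$ so that it has unit diagonal. Relaxing row $i$ multiplies the error by $R_i=I-\mathbf e_i\mathbf e_i^TA$. A *schedule of load $k$* is a word $s=s_1\cdots s_N$ containing each of $1,\dots,n$ at least once and at most $k$ times. Its iteration matrix is
$$P(s)=R_{s_1}R_{s_2}\cdots R_{s_N},$$
so the rightmost relaxation is executed first. In particular, $P_{AGS}=P(12\cdots n)$ and $P_{GS}=P(n\cdots21)$. A schedule of load $k$ spends no more work on any row than $k$ sweeps do, and we ask whether
$$\rho(P(s))\ge\rho(P_{AGS})^k. \tag{1.1}$$

We prove that (1.1) holds for all schedules and all invertible M-matrices with a given lower Hessenberg pattern exactly when no cycle of the pattern meets three pairwise disjoint cycles.

To measure how badly (1.1) can fail, let $G(n,b)$ be the least $g$ such that $\rho(P(s))\ge\rho(P_{AGS})^{gk}$ for all $k$, all schedules of load $k$, and all invertible lower Hessenberg M-matrices of order $n\ge2$ and lower bandwidth at most $b$. Then $G(n,1)=G(n,2)=1$. In contrast, for large $n$ and an absolute constant $c_0>0$,
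$$c_0\frac{\sqrt{\ln n}}{\ln\ln n}\le G(n,3)\le12(1+\ln n),\qquad (1-o(1))\frac n{2\ln n}\le G(n,n-1)\le\frac n2 .$$
For schedules made of $k$ complete sweeps, the exponent $g=(1+1/b)^b<e$ suffices for every $n$. The symmetric Gauss–Seidel method satisfies (1.1), with $k=2$, for every bandwidth.

We represent iteration matrices by walks, as in [4, Section 6], but a comparison of individual walks is no longer available. Already for a tridiagonal matrix, one symmetric step can carry a walk from $1$ to $n$ and back, which takes $n-1$ AGS sweeps. We therefore compare averages. The main tool is the *spread* of a mass distribution, combined with the Cauchy–Schwarz inequality. This idea is due to Paterson, Peres, Thorup, Winkler and Zwick [6, Section 5.2], who used it to bound the overhang of a stack of blocks; see [2] for related problems on graphs. We measure the spread in a coordinate adapted to a nonreversible chain and show that the resulting bound is exact under the cycle condition.

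Section 3 proves (1.1) under this condition, and Section 4 treats the remaining patterns. Section 5 concerns sequences of sweeps, and Section 6 gives two examples that delimit the results.

## 2 Preliminaries

Throughout, $A=I-L-U$ is an invertible lower Hessenberg M-matrix, with $L,U\ge0$ strictly lower and strictly upper triangular. Thus $P_{AGS}=(I-U)^{-1}L$. Lower bandwidth at most $b$, where $b\ge1$, means $A_{ij}=0$ for $i>j+b$.

The graph of $A$ has an arc $i\to j$ when $i\ne j$ and $A_{ij}\ne0$. Its upward arcs have the form $i\to i+1$. Hence every cycle has the form $i\to i+1\to\dots\to j\to i$. We identify it with the interval $[i,j]$, and call $i$ its *bottom* and $j$ its *top*. A *claw* is a cycle together with three pairwise vertex-disjoint cycles that it meets.

The strongly connected components are intervals, and all the $R_i$ are block triangular with respect to them. So $\rho(P(s))$ is the largest of the corresponding radii for the components, where a single vertex contributes $0$. In proving lower bounds for $\rho(P(s))$, we may therefore assume that $A$ is irreducible and $n\ge2$.

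Let $Q$ be an irreducible stochastic lower Hessenberg matrix, and let $\pi>0$ be an invariant row vector, not necessarily normalized. Put
$$w_{ij}=\pi_jQ_{ji}\quad(i\le j),\qquad f_x=\pi_xQ_{x,x+1},\qquad |w|=\sum_{i\le j}w_{ij},$$
with $f_n=0$. Balancing the flow between $[1,x]$ and its complement gives
$$f_x=\sum_{i\le x<j}w_{ij},\qquad \pi_x=\sum_{i\le x\le j}w_{ij}. \tag{2.1}$$
Conversely, nonnegative weights $w_{ij}$ with $f_1,\dots,f_{n-1}>0$ determine such a $Q$ through these formulas. We call them a *weight system*. Except for the censored chains of Section 3, all our chains have zero diagonal.

**Lemma 2.1.** *Let $Q_L,Q_U$ be the strictly lower and upper parts of $Q$, and let $0<\lambda<1$. Then $A_\lambda=I-Q_U-\lambda Q_L$ is an invertible M-matrix with $\rho(P_{AGS})=\lambda$. Every irreducible $A$ of order $n\ge2$ is diagonally similar to a matrix of this form.*

*Proof.* The matrix $Q_U+\lambda Q_L$ is irreducible, substochastic and not stochastic. Moreover, $(I-Q_U)^{-1}\lambda Q_L\mathbf 1=\lambda\mathbf 1$. This proves the first assertion.

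For the second, $\rho(U+tL)$ is less than $1$ at $t=1$ and tends to infinity with $t$. So it equals $1$ at some $t=1/\lambda>1$. Take $Q=V^{-1}(U+L/\lambda)V$, where the diagonal matrix $V$ contains a Perron vector. ∎

Diagonal similarity preserves $\rho(P(s))$, so we take $A=A_\lambda$ from now on.

Consider a *walker* who reads $sss\cdots$ from left to right. When the current letter equals its position, it makes one move according to $Q$; otherwise it waits. Each copy of $s$ is a *period*. The walker moves at least once per period, and its moves form a trajectory of $Q$. The schedule determines only when they occur.

The positions at the ends of the periods form a finite Markov chain, whose stationary distributions we call *steady states*. In a steady state, let $u_x$ be the expected number of moves from $x$ in a period. Arrivals and departures balance, so $u=uQ$ and $u=c\pi$ for some $c>0$, the *throughput*. If $\kappa$ denotes the expected number of downward moves per period, then
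$$\kappa=c|w|,\qquad c\pi_x\le k\quad\text{for all }x. \tag{2.2}$$
By the ergodic theorem, from any initial position the average number of moves from $x$ per period converges almost surely to $c\pi_x$. Here $c$ is the throughput of a possibly random steady state.

**Lemma 2.2.** *Fix $Q$ and a schedule $s$, and let $A=A_\lambda$.*

1. *For every steady state and every $\lambda\in(0,1)$, we have $\rho(P(s))\ge\lambda^\kappa$.*
2. *If $\kappa>\kappa'$ in every steady state, then $\rho(P(s))<\lambda^{\kappa'}$ for $\lambda$ sufficiently close to $1$.*

*Proof.* Let $D_r$ count the downward moves in $r$ periods. Expanding the matrix product gives $(P(s)^r\mathbf 1)_i=\mathbb E_i\lambda^{D_r}$. Averaging over a steady state and using Jensen's inequality, we get $\|P(s)^r\|_\infty\ge\lambda^{r\kappa}$. Gelfand's formula proves part 1.

For each initial position $i$, the Cesàro limit of the distributions at the ends of the periods is a steady state. So in part 2 we can fix $r$ such that $\mathbb E_iD_r>r\kappa'$ for all $i$. Comparing derivatives at $\lambda=1$ gives $\mathbb E_i\lambda^{D_r}<\lambda^{r\kappa'}$ for all $i$ and all $\lambda$ slightly below $1$. Thus $\rho(P(s))^r\le\|P(s)^r\|_\infty<\lambda^{r\kappa'}$. ∎

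An AGS sweep has $\kappa=1$. To prove (1.1), it suffices to show that $\kappa\le k$.

## 3 Comparing AGS with arbitrary schedules on matrices without claws

Let $S=\{z_1<\dots<z_p\}$ be a set of $p\ge2$ vertices. Observing the chain only at its visits to $S$ gives the *censored chain* $\bar Q$, which we index by $1,\dots,p$. It is irreducible and lower Hessenberg, possibly with nonzero diagonal, and it has the invariant vector $\bar\pi_a=\pi_{z_a}$. Define $\bar w$ and $\bar f$ accordingly.

Set $h_1=0$, and determine $h_2,\dots,h_p$ successively from
$$\sum_{i<a\le j}\bar w_{ij}(h_a-h_i)=1,\qquad a=2,\dots,p.$$
The sum is empty for $a=1$ and $a=p+1$. Subtracting consecutive sums gives
$$\bar\pi_a(\bar Qh-h)_a=\bar f_a(h_{a+1}-h_a)-\sum_{i\le a}\bar w_{ia}(h_a-h_i)=\begin{cases}1,&a=1,\\0,&1<a<p,\\-1,&a=p,\end{cases} \tag{3.1}$$
where the term containing $\bar f_p=0$ is omitted. By induction, $h$ is nondecreasing.

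The spread of a probability row vector $m$ is
$$\Phi(m)=\frac12\sum_{u,v}m_um_v|h_u-h_v|.$$
Let $\bar Q_a$ be row $a$ of $\bar Q$. Put $\beta_a=1/\bar\pi_a$ for $a\in\{1,p\}$ and $\beta_a=0$ otherwise, and define
$$\alpha_a=\Phi(\bar Q_a)+\beta_a,\qquad \gamma(S)=\sum_{a=1}^p\alpha_a\bar\pi_a^2 .$$

**Lemma 3.1.** *Every steady state of a schedule of load $k$ satisfies $c\,\gamma(S)\le2k$.*

*Proof.* A *transfer of size $t$ at $a$*, where $0\le t\le m_a$, replaces $m=m'+t\mathbf e_a^T$ by $m'+t\bar Q_a$. It changes the spread by
$$\Delta\Phi=t^2\Phi(\bar Q_a)+t\sum_um'_u\Gamma_{au},\qquad \Gamma_{au}=\sum_v\bar Q_{av}|h_v-h_u|-|h_a-h_u|.$$
By the triangle inequality and (3.1), $\Gamma_{au}\ge-|(\bar Qh-h)_a|=-\beta_a$. Since $m'\ge0$ has total mass $1-t$,
$$\Delta\Phi\ge\alpha_at^2-\beta_at. \tag{3.2}$$

Run the walker in a steady state. At each time, let $m_a$ be the probability that the first point of $S$ on its remaining trajectory, including its present position, is $z_a$. A letter outside $S$ leaves $m$ unchanged. The letter $z_a$ performs a transfer at $a$, whose size is the probability that the walker is at $z_a$.

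In one period there are at most $k$ transfers at $a$, and their sizes sum to $c\bar\pi_a$. The squares of these sizes therefore sum to at least $c^2\bar\pi_a^2/k$. Since $m$ returns to its initial value, summing (3.2) gives $0\ge c^2\gamma(S)/k-2c$. ∎

We evaluate $\gamma(S)$ by exhibiting transfers for which (3.2) is always an equality. Call two intervals $[i,j]$ and $[i',j']$ *strictly nested* if $i'<i\le j<j'$.

**Lemma 3.2.** *If no two intervals of positive $\bar w$-weight are strictly nested, then $\gamma(S)=2|\bar w|$.*

*Proof.* Both sides scale linearly with $\pi$, so assume $|\bar w|=1$. Start from $m=\sum\bar w_{ij}\mathbf e_i^T$, and perform a transfer of size $\bar\pi_a$ at $a$ for $a=1,\dots,p$. By (2.1) and induction, just before step $a$ we have $m=m'+\bar\pi_a\mathbf e_a^T$, where
$$m'=\sum_{a<i\le j}\bar w_{ij}\mathbf e_i^T+\sum_{i\le j<a}\bar w_{ij}\mathbf e_i^T .$$
After step $p$ the initial vector is restored.

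Let $m'_u>0$. If $u>a$, then $a<p$, and every $v$ with $\bar Q_{av}>0$ satisfies $v\le u$. Hence $\Gamma_{au}=(h-\bar Qh)_a=-\beta_a$.

Otherwise $\bar w_{uj}>0$ for some $j<a$, so $a>1$. Every $v$ with $\bar Q_{av}>0$ satisfies $v\ge u$, since otherwise $[u,j]$ and $[v,a]$ would be strictly nested. Hence $\Gamma_{au}=(\bar Qh-h)_a=-\beta_a$.

Thus (3.2) is an equality at every step. Summing gives $0=\gamma(S)-2$. ∎

It remains to choose $S$. The construction parallels Roberts' theorem that an interval graph without an induced $K_{1,3}$ can be represented without nested intervals [7].

**Theorem 3.3.** *Let $A$ be an invertible lower Hessenberg M-matrix whose graph has no claw. Then every schedule $s$ of load $k$ satisfies*
$$\rho(P(s))\ge\rho(P_{AGS})^k .$$

*Proof.* For each bottom $i$, take the smallest vertex $z\ge i$ that is the top of some cycle. Let $S$ be the set of these vertices. It has two properties:

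- (i) If $i$ is a bottom, $j$ is a top and $i\le j$, then $[i,j]$ meets $S$.
- (ii) Every $z\in S$ is the largest point of $S$ on some cycle, and the smallest point of $S$ on some cycle.

By (i), every cycle meets $S$, and two intersecting cycles share a point of $S$. If $S=\{z\}$, then $|w|=\pi_z$, and (2.2) gives $\kappa\le k$.

Suppose now that $|S|\ge2$. By (i), a trajectory visits $S$ between any two downward moves. So a transition of the censored chain either goes up without a downward move, or contains exactly one downward move $j\to i$. In the latter case it goes from the largest to the smallest point of $[i,j]\cap S$. Comparing long-run frequencies, we find that $\bar w_{uv}$ is the total weight of the cycles whose intersection with $S$ is $\{z_u,\dots,z_v\}$. In particular, $|\bar w|=|w|$.

Assume that cycles $C$ and $C'$ give rise to strictly nested intervals $[u,v]$ and $[u',v']$, with $u'<u\le v<v'$. By (ii), choose a cycle $C_1$ whose largest point of $S$ is $z_{u'}$, and a cycle $C_2$ whose smallest point of $S$ is $z_{v'}$. No two of $C_1,C,C_2$ share a point of $S$, so they are pairwise disjoint. All three meet $C'$, which contradicts the hypothesis.

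Lemmas 3.1 and 3.2 now give $\kappa=c|w|\le k$. In both cases, Lemma 2.2 completes the proof. ∎

**Remark 3.4.** In a claw, the middle one of the three disjoint cycles is strictly nested in the fourth cycle. So there is no claw if the cycle lengths differ by at most one. This covers lower bandwidth at most two, and also any matrix whose strictly lower part occupies two adjacent diagonals.

**Remark 3.5.** Since $P(s)\ge0$, every initial error $\mathbf x>0$ satisfies $\max_i(P(s)\mathbf x)_i/x_i\ge\rho(P(s))$. The theorem therefore also bounds the error of any random or adaptive rule that respects the load.

## 4 Matrices with claws

For a weight system $w$, let $\tau(w)$ be the infimum of the numbers $\tau>0$ such that some schedule, of some load $k$, has $c>k/\tau$ in all its steady states. Then $\tau(tw)=t\tau(w)$. The AGS sweep gives $\tau(w)\le|w|$.

By Lemma 2.2, whenever $0<g<|w|/\tau(w)$ there are $s$ and $\lambda$ with
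$$\rho(P(s))<\rho(P_{AGS})^{gk}. \tag{4.1}$$
To make $|w|/\tau(w)$ large, we join several systems by a cycle of small weight and work on them in turn.

**Lemma 4.1.** *Let $B_1<\dots<B_m$, with $m\ge2$, be disjoint intervals carrying weight systems $w^{(a)}$ with $\tau(w^{(a)})\le\tau_a$. Let $C$ be an interval that meets every $B_a$. Suppose that, for each $a$, either $w^{(a)}$ is a single cycle or $|C\cap B_a|=1$. Form $w_\varepsilon$ from these systems by adding the cycle $C$ with weight $\varepsilon$. Then, for every $K>0$,*
$$\limsup_{\varepsilon\to0}\tau(w_\varepsilon)\le K\Big(1+\sum_{a=1}^m\frac1{e^{K/\tau_a}-1}\Big).$$

*Proof.* Let $x_a=\max(C\cap B_a)$, and let $\pi^{(a)}$ be the invariant vector of $w^{(a)}$. The new chain leaves $B_a$ only from $x_a$, along the arc of $C$. Inside $B_a$, its transition probabilities are those of $w^{(a)}$, except that row $x_a$ is divided by $1+\varepsilon/\pi^{(a)}_{x_a}$.

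Fix $\tau'_a>\tau_a$. Choose schedules $s^{(a)}$ on $B_a$, of load $k_a$, whose throughputs all exceed $k_a/\tau'_a$. Let *phase $a$* consist of $\lfloor K/(\varepsilon k_a)\rfloor$ copies of $s^{(a)}$. Build $s$ by scanning $C\cup B_1\cup\dots\cup B_m$ in increasing order, writing phase $a$ for the block $B_a$ and a single letter for each vertex outside the blocks. For small $\varepsilon$, this is a schedule of load $k\le K/\varepsilon$.

A walker who begins phase $a$ in $B_a$ stays there throughout the phase with probability
$$\mathbb E\big(1+\varepsilon/\pi^{(a)}_{x_a}\big)^{-Z},$$
where $Z$ counts the moves from $x_a$ made during the phase by the walker of $w^{(a)}$. Let $q_a$ be the maximum of this probability over the initial positions. By the ergodic theorem, $\liminf_{\varepsilon\to0}\varepsilon Z/\pi^{(a)}_{x_a}\ge K/\tau'_a$ almost surely. Hence $\limsup q_a\le e^{-K/\tau'_a}$.

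Consider any steady state of $s$, and put $\varphi=c\varepsilon$. The arc leaving $B_a$ is used at most once per period, so it is used with probability $\varphi$. The same holds for the downward arc of $C$.

Let $M_a$ be the probability of being in $B_a$ when phase $a$ begins. Then $\varphi\ge(1-q_a)M_a$. The probability of staying in $B_a$ throughout the phase is therefore $M_a-\varphi\le\varphi q_a/(1-q_a)$.

In each period, the walker either stays in some block throughout its phase, or is carried to the top of $C$ and takes its downward arc. Thus
$$1\le\varphi\Big(1+\sum_a\frac{q_a}{1-q_a}\Big).$$
Since $k/c\le K/\varphi$, the result follows by letting $\varepsilon\to0$ and then $\tau'_a\to\tau_a$. ∎

The first consequence is the converse of Theorem 3.3.

**Theorem 4.2.** *If a lower Hessenberg pattern has a claw, then (1.1) fails for some invertible M-matrix with this pattern and some schedule.*

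*Proof.* Give weight $1$ to each of the three disjoint cycles, and apply Lemma 4.1 with $K=\tau_a=1$. For small $\varepsilon$ we get $\tau(w_\varepsilon)<3<|w_\varepsilon|$, because $1+3/(e-1)<3$. So (4.1) holds with $g=1$.

Extend the matrix by the identity on the remaining vertices, and append each of them once to $s$. Finally, give the remaining arcs of the pattern small negative entries. The strict inequality persists by continuity. ∎

Iterating the construction makes the gain unbounded without increasing the bandwidth. The reason is that a short cycle of small weight $\mu$, placed between two equal systems, adds $\mu$ to $|w|$ but only $o(\mu)$ to the bound on $\tau$.

**Theorem 4.3.** *For integers $\ell\ge4$ and $n\ge2^{\ell+2}-2$,*
$$G(n,3)\ge\frac{\sqrt\ell}{4\ln\ell}.$$
*Moreover, $G(n,n-1)\ge(1-o(1))\,n/(2\ln n)$ as $n\to\infty$.*

*Proof.* Put $\mu=1/(\sqrt\ell\ln\ell)$ and $K=\mu\ln(1/\mu)$. Then $1/\ell\le\mu\le1/e$, so $\mu\le K\le1/\sqrt\ell$.

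We construct systems $w_j$ on $2^{j+2}-2$ vertices, with lower bandwidth at most three and $\tau(w_j)\le1$. Let $w_0$ be a 2-cycle of weight $1$. Given $w_j$, take three adjacent blocks: a copy of $w_j$, a 2-cycle of weight $\mu$, and another copy of $w_j$. Let $C$ consist of the middle block and its two neighbors. The bound in Lemma 4.1 is
$$K\coth\frac K2+\frac{K\mu}{1-\mu}\le2+\frac{K^2}6+\frac{K^2}{1-1/e}<2\Big(1+\frac1\ell\Big).$$
Choose $\varepsilon$ small and divide all weights by $2(1+1/\ell)$. This gives a system $w_{j+1}$ with $\tau(w_{j+1})\le1$ and
$$|w_{j+1}|\ge\frac{|w_j|+\mu/2}{1+1/\ell}.$$
Consequently,
$$|w_\ell|\ge\frac{\mu\ell}2\big(1-(1+1/\ell)^{-\ell}\big)\ge\frac{\mu\ell}4 .$$
The first assertion follows from (4.1), after padding with the identity if necessary.

For the second, take $m=\lfloor n/2\rfloor$ adjacent disjoint 2-cycles of weight $1$, with $C=[1,2m]$ and $K=\ln(1+m\ln m)$. Then $|w_\varepsilon|>m$, while the bound in Lemma 4.1 is $K(1+1/\ln m)=(1+o(1))\ln n$. ∎

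For bounded bandwidth, the growth is at most logarithmic.

**Theorem 4.4.** *For all $n\ge2$ and $b\ge1$, we have $G(n,b)\le\min\{n/2,\ 4b(1+\ln n)\}$.*

*Proof.* Normalize $|w|=1$, so that $\sum_x\pi_x\ge2$, and write $\rho(P(s))=\lambda^{gk}$. We may assume $g>0$. Lemma 2.2 gives $g\le c/k$. Hence $g\pi_x\le1$ by (2.2), and $g\gamma(S)\le2$ by Lemma 3.1. Summing the former inequality gives $g\le n/2$.

Let $H(x,y)$ be the mean hitting time of $y$ from $x$, and put
$$d(x,y)=\frac{H(x,y)+H(y,x)}{\sum_z\pi_z}.$$
This is a metric. We use the commute-time identity for irreducible chains [1, Chapter 2]: for $x\ne y$,
$$1/d(x,y)=\pi_x\,\mathbb P_x(\text{the chain reaches }y\text{ before returning to }x).$$
Reversing paths in this identity shows that the time-reversed chain has the same metric.

We first show that
$$d(x_1,x_4)\ge d(x_1,x_2)+d(x_3,x_4)\qquad\text{if }x_1\le x_2,\quad x_2+b\le x_3\le x_4. \tag{4.2}$$
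The chain started at $x_4$ first enters $[1,x_3]$ at a point $Y\in[x_2,x_3]$. Hitting times are additive in the upward direction, so
$$H(x_2,x_1)+H(Y,x_3)\le H(x_2,Y)+H(Y,x_1)+H(Y,x_3)=H(x_2,x_3)+H(Y,x_1).$$
Taking expectations and adding the mean entrance time gives
$$H(x_2,x_1)+H(x_4,x_3)\le H(x_2,x_3)+H(x_4,x_1).$$
Adding $H(x_1,x_2)+H(x_3,x_4)$ to both sides proves (4.2).

Next we bound $\gamma(S)$ in terms of $d$. The commute-time identity gives $\bar f_a=1/d(z_a,z_{a+1})$. By (3.1), $\bar f_1h_2=1$, and for $a\ge2$ the censored chain started at $2$ reaches $a$ before $1$ with probability $h_2/h_a$. Hence $h_a=d(z_1,z_a)$. For $1<a<p$, Jensen's inequality and (3.1) give
$$\Phi(\bar Q_a)\ge\frac12\sum_v\bar Q_{av}|h_v-h_a|=\bar Q_{a,a+1}(h_{a+1}-h_a).$$
Using $\alpha_a\ge\beta_a$ at the two endpoints, we obtain
$$\frac2g\ge\pi_{z_p}+\sum_{a<p}\pi_{z_a}\frac{d(z_1,z_{a+1})-d(z_1,z_a)}{d(z_a,z_{a+1})}. \tag{4.3}$$

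There is also a reflected inequality. Since $AR_iA^{-1}=(I-\mathbf e_i\mathbf e_i^TA^T)^T$, transposing $A$ and reversing $s$ preserves $\rho(P(s))$. Numbering the vertices backwards then restores the lower Hessenberg form. The associated chain is the renumbered time reversal of $Q$, with the same $\lambda$. Thus (4.3) yields
$$\frac2g\ge\pi_{z_1}+\sum_{a<p}\pi_{z_{a+1}}\frac{d(z_a,z_p)-d(z_{a+1},z_p)}{d(z_a,z_{a+1})}. \tag{4.4}$$

Suppose that consecutive points of $S$ are at least $2b$ apart and that $\pi\ge t$ on $S$. With $y=z_a+b$, inequality (4.2) bounds the $a$th numerators in (4.3) and (4.4) below by $d(y,z_{a+1})$ and $d(z_a,y)$. Their sum is at least $d(z_a,z_{a+1})$. Adding (4.3) and (4.4) therefore gives $gtp\le4$. This also holds for $p=1$, since $g\pi_x\le1$.

Finally, let $t$ be the $j$th largest entry of $\pi$. Among $j$ vertices with $\pi_x\ge t$, choose the first and then every $2b$th one. Then $p\ge j/(2b)$, so $gt\le8b/j$. Summing over $j$ gives $2g\le8b(1+\ln n)$. ∎

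## 5 Comparing AGS with sequences of sweeps

The schedules of Section 4 relax one group of rows many times before turning to another. We now require $s$ to be a concatenation of *sweeps*, that is, of permutations of $1,\dots,n$. The gain is then bounded by an absolute constant, even in the presence of claws.

**Theorem 5.1.** *Let $A$ be an invertible lower Hessenberg M-matrix of lower bandwidth at most $b$. For any sweeps $\sigma_1,\dots,\sigma_k$,*
$$\rho\big(P(\sigma_1)\cdots P(\sigma_k)\big)\ge\rho(P_{AGS})^{(1+1/b)^bk}\ge\rho(P_{AGS})^{ek}.$$

*Proof.* Normalize $|w|=1$. A *loop* is a run of consecutive moves $i\to i+1\to\dots\to j\to i$. Different loops share no move. The first move of a loop and the first move after it leave the same vertex, so they occur in different sweeps. Hence different loops begin in different sweeps, and $r$ periods contain at most $rk$ loops.

By the ergodic theorem for $Q$, the number of loops per downward move converges almost surely to
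$$\theta=\sum_{i<j}\pi_iQ_{i,i+1}\cdots Q_{j-1,j}Q_{ji}=\sum_{i<j}w_{ij}\prod_{x=i}^{j-1}\frac{f_x}{\pi_{x+1}}.$$
Since $D_r/r$ is bounded, it follows that $\kappa\le k/\theta$.

Put $F=\sum_xf_x=\sum w_{ij}(j-i)\le b$. By (2.1), $\sum_x\pi_x=F+1$. Jensen's inequality, followed by the log-sum inequality, gives
$$\ln\theta\ge\sum_{x<n}f_x\ln\frac{f_x}{\pi_{x+1}}\ge F\ln\frac F{F+1}.$$
Thus $1/\theta\le(1+1/F)^F\le(1+1/b)^b$, and Lemma 2.2 applies. ∎

Alternating forward and backward sweeps gains nothing.

**Theorem 5.2.** *For every invertible lower Hessenberg M-matrix,*
$$\rho(P_{AGS}P_{GS})\ge\rho(P_{AGS})^2 .$$
*The exponent $2$ cannot be replaced by a smaller constant.*

*Proof.* Take $s=1\cdots n\,n\cdots1$ and $|w|=1$. In each period, the walker makes zero or more upward moves, then one or more downward moves, and then exactly one upward move. So there is exactly one downward move per period that is followed by an upward move. Hence $\kappa=1/\theta$, where $\theta$ is now the long-run fraction of downward moves with this property.

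Put $w_x^-=\sum_jw_{xj}$ and $w_x^+=\sum_iw_{ix}$. Each family sums to $1$. Also $f_x\ge w_x^-$ and $\pi_x=f_x+w_x^+$. Summing over the vertices with $w_x^->0$ and using the Cauchy–Schwarz inequality, we get
$$\theta=\sum_xw_x^-\frac{f_x}{\pi_x}\ge\sum_x\frac{(w_x^-)^2}{w_x^-+w_x^+}\ge\frac12 .$$
Thus $\kappa\le2$. For equal weights on the cycles $[x,x+1]$, the same formula gives $\kappa=2(n-1)/n$. Both assertions follow from Lemma 2.2. ∎

**Remark 5.3.** Theorems 3.3 and 5.1 also apply to products of $k$ iteration matrices of the regular substitution splittings of [4], which include the staircase splittings.

Indeed, let $A=M-N$ be such a splitting, and let $M'\le M$ define the Gauss–Seidel splitting with the same substitution order. Then $(M')^{-1}\ge M^{-1}$. If $A\mathbf x\ge0$, the two iteration matrices satisfy $P'\mathbf x\le P\mathbf x$ and $AP\mathbf x=NM^{-1}A\mathbf x\ge0$. Induction from $\mathbf x=A^{-1}\mathbf 1>0$, followed by Gelfand's formula, shows that replacing every factor $P$ by its $P'$ cannot increase the spectral radius of the product.

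## 6 Two examples

Our first example shows that the constant $e$ in Theorem 5.1 cannot be replaced by $1$. Take $n=24$. Give weight $1$ to the ring $[1,24]$ and to each of the twelve cycles $[2a-1,2a]$. From an even vertex, the chain steps back or advances around the ring with probability $1/2$ each. From an odd vertex, it advances.

For $j=0,1,2$, let $\sigma_j$ list the ring starting at $8j+1$, and call the ring arc entering this vertex *gate $j$*. Each $P(\sigma_j)$ is a cyclic rearrangement of the product $P_{AGS}$, so it has the same eigenvalues. During $\sigma_j$, the walker moves until it steps back or crosses gate $j$.

Take $s=\sigma_0\sigma_1\sigma_2$, and number the sweeps from $0$. When gate $j$ is crossed during sweep $t$, put $Y=t-j\bmod3$. The crossing ends the walker's sweep exactly when $Y=0$. At the next gate,
$$Y'=Y+\mathbf 1_{\{Y=0\}}+Z-1\pmod 3,$$
where $Z$ counts the intervening steps back.

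The variable $Z$ is a sum of four independent geometric variables, each with distribution $(4,2,1)/7$ modulo $3$. Its distribution modulo $3$ is therefore $(808,824,769)/2401$. All transition probabilities of $Y$ exceed $1/4$, so its stationary distribution $\nu$ satisfies $\nu_2>1/4$ and
$$\nu_0=\frac{808-39\nu_2}{2401}<\frac13 .$$
On average, a lap contains $13$ downward moves and takes $12+3\nu_0<13$ sweeps. Thus $\kappa>3$ in every steady state. For $\lambda$ close to $1$, Lemma 2.2 gives
$$\rho\big(P(\sigma_0)P(\sigma_1)P(\sigma_2)\big)<\rho(P_{AGS})^3 .$$

The second example concerns block relaxation, to which the stationary comparisons of [4] extend. Let the graph of $A$ be the single cycle
$$u_1\to\dots\to u_m\to v_m\to\dots\to v_1\to u_1,\qquad m\ge2,$$
and let $\omega<1$ be the product of the entries of $I-A$ along it. With blocks $\{u_i,v_i\}$, the matrix is block tridiagonal. A block relaxation moves the walker until it leaves the block.

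A lap takes $m-1$ block AGS sweeps, so that method has spectral radius $\omega^{1/(m-1)}$. A symmetric block step sends every walker to $u_2$, and takes a walker starting at $u_2$ through one full lap. Its spectral radius is therefore $\omega$. So two block sweeps can be as effective as $m-1$ block AGS sweeps, and Theorems 3.3, 5.1 and 5.2 do not extend to block relaxation, even for blocks of order two.

## 7 Conclusions

For invertible M-matrices with a given lower Hessenberg pattern, AGS is always optimal among single-row schedules of the same load precisely when the pattern has no claw. The largest possible gain changes from $1$ at lower bandwidth two to an unbounded function of the order at lower bandwidth three. Changing only the ordering of complete sweeps gains less than a factor $e$.

The schedules of Section 4 use very long words and nearly singular matrices, so we do not propose them as algorithms. We have not determined the exact growth of $G(n,3)$ or $G(n,n-1)$. The best universal constant for sequences of sweeps also remains open; our results place it in $(1,e]$.
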